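# A Short Proof of the Vector Splitting Bound in Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

Distributionally robust optimization (DRO) with second-moment information leads to semidefinite programs with large matrix constraints. Cheramin, Cheng, Jiang, and Pan make these constraints smaller by splitting the random vector into $P$ pieces. They prove that splitting raises the optimal value by a factor of at most $\sqrt P$, provided the cost is a maximum of affine functions that, at an optimal decision, are all nonnegative at the nominal mean. We prove this in a few lines, without duality or semidefinite programming. A random vector that is admissible after splitting becomes admissible for the original problem when its deviation from the nominal mean is divided by $\sqrt P$, and this reduces the cost by at most the same factor. The same two inequalities give their bound for a combined Wasserstein and moment model, under their additional sign condition on optimal multipliers. The semidefinite reformulations follow from a single lemma, which we also prove.

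*Key words*: distributionally robust optimization, moment information, Wasserstein distance, vector splitting, semidefinite programming

## 1. Introduction

A decision maker rarely knows the distribution of the parameters that determine the cost of a decision. Distributionally robust optimization (DRO), which goes back to Scarf (1958), therefore minimizes the largest expected cost over an ambiguity set of distributions. The set may be described by moments (Delage and Ye 2010), by Wasserstein distance from the data (Esfahani and Kuhn 2018), or by both (Gao and Kleywegt 2017).

With a second-moment constraint and a piecewise linear convex cost, the problem becomes a semidefinite program (SDP) whose matrices grow with the dimension of the uncertainty. Cheng et al. (2018) reduce this dimension by principal component analysis (PCA), and Jiang et al. (2023) optimize the projection. Padmanabhan et al. (2018) obtain smaller exact formulations when only diagonal blocks of the second-moment matrix are specified. Cheramin et al. (2020), henceforth CCJP, introduce vector splitting, which retains the second-moment constraint only on $P$ diagonal blocks. Yang et al. (2021) apply it to power scheduling.

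We take the main theorem of CCJP to be the guarantee for this new approximation: under sign conditions, its relative gap is at most $\sqrt P-1$ (their Propositions 7 and 10). Their proof dualizes both moment problems, converts the duals into SDPs, proves a decomposition lemma for block matrices, and uses it to turn a solution of one SDP into a solution of the other. We know of no other proof. Our contributions are the following.

1. For the moment-based set, we prove the bound directly on distributions, from the Cauchy–Schwarz inequality and one scalar inequality (Theorem 1).
2. We deduce the bound for the combined model from the same two inequalities (Theorem 2). In both theorems the sign conditions are used only to discard an explicit additive term.
3. We derive the SDP reformulations from one finite-dimensional duality argument (Lemma 1). It also gives short proofs of the gap bounds of CCJP for the PCA outer approximations (Proposition 3).

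The constant $\sqrt P$ and its sharpness are due to CCJP, and our shrinking of a distribution is the primal counterpart of their rescaling of an SDP solution. Inequality (3) below is a case of the pinching inequality (Hayashi 2002). Comparing scaled uncertainty sets is a familiar device in robust optimization (e.g., Bertsimas and Goyal 2010). Reading a discrete distribution off dual multipliers, as in Lemma 1, follows Bertsimas et al. (2010) and Esfahani and Kuhn (2018).

Sections 2 and 3 treat the two ambiguity sets, Section 4 treats PCA, and Section 5 concludes. Statement numbers for CCJP, and the two corrections in Remarks 2 and 4, refer to their 2020 preprint. We have not compared it with the journal version.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\succeq$ for the positive semidefinite (PSD) order, and $\bullet$ for the trace inner product. A partition of the $m$ coordinates into $P$ nonempty blocks is fixed. The $j$th block of $z$ is $z_j$, and the $j$th blocks of $h_k$ and $h_{ik}$ are $h_{jk}$ and $h_{ijk}$. "Unsplit" refers to the partition with one block. Throughout,
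$$t=\sqrt P,\qquad M(s,h,Q)=\begin{bmatrix}s&h^\top/2\\ h/2&Q\end{bmatrix}.$$
Thus $M(s,h,Q)\succeq0$ implies $s+h^\top z+z^\top Qz\ge0$ for all $z$.

## 2. Moment-based Ambiguity Set

Let $\mu\in\mathbb R^m$, $\Sigma\succ0$, $\gamma_1\ge0$, and $\gamma_2>0$. The set $\mathcal D_{\rm M}$ consists of the distributions of $\xi$ on a set $\mathcal S$ that satisfy
$$(\mathbb E\xi-\mu)^\top\Sigma^{-1}(\mathbb E\xi-\mu)\le\gamma_1,\qquad \mathbb E\big[(\xi-\mu)(\xi-\mu)^\top\big]\preceq\gamma_2\Sigma .$$
The problem is
$$Z_{\rm M}=\inf_{x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal D_{\rm M}}\mathbb E_{\mathbb P}\,f(x,\xi).\tag{DRO-M}$$

**Assumption 1.** *The cost is $f(x,\xi)=\max_{k\in[K]}\{y_k^0(x)+y_k(x)^\top\xi\}$, and $\mathcal S=\{\xi:A\xi\le b\}$ contains $\mu$.*

CCJP also take $\mathcal X$ convex and $y_k^0,y_k$ affine in $x$. This makes the programs below convex in $x$, but our proofs do not need it.

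Let $\Sigma=U\Lambda U^\top$ be an eigendecomposition with nonincreasing eigenvalues. Put $L=U\Lambda^{1/2}$ and substitute $\xi=\mu+Lz$. The cost becomes
$$g_x(z)=\max_{k}\{a_k+c_k^\top z\},\qquad a_k=y_k^0(x)+y_k(x)^\top\mu,\qquad c_k=L^\top y_k(x).$$
The support becomes $Cz\le d$, where $C=AL$ and $d=b-A\mu\ge0$. The moment constraints become $\|\mathbb Ez\|_2^2\le\gamma_1$ and $\mathbb E[zz^\top]\preceq\gamma_2I$.

### 2.1. Upper Bound

Vector splitting replaces the last constraint by
$$\mathbb E[z_jz_j^\top]\preceq\gamma_2I,\qquad j\in[P].\tag{1}$$
Let $\mathcal D_P$ be the resulting set of distributions of $z$, and let $\mathcal D_1$ be the unsplit set. Define
$$V_P(x)=\sup_{\mathcal D_P}\mathbb E\,g_x(z),\qquad UB_{\rm M}=\inf_{x\in\mathcal X}V_P(x),$$
so that $Z_{\rm M}=\inf_xV_1(x)$. Each $V_P(x)$ is finite, because $z=0$ is admissible and second moments are bounded.

**Proposition 1.** *Under Assumption 1, for each $x$, $V_P(x)$ is the optimal value of*
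$$\begin{aligned}\inf\quad& s+\gamma_2\sum_j\operatorname{tr}Q_j+\sqrt{\gamma_1}\,\|q\|_2\\ \text{s.t.}\quad& M(s_{jk},h_{jk},Q_j)\succeq0,\quad h_k=q+C^\top\lambda_k-c_k,\\ &\sum_js_{jk}=s-a_k-\lambda_k^\top d,\quad\lambda_k\ge0,\qquad j\in[P],\ k\in[K].\end{aligned}\tag{SDP-M}$$

*Proof.* See Appendix A. □

With $x\in\mathcal X$ as a variable, (SDP-M) is Problem (18) of CCJP, and its unsplit version is their Problem (4). Hence $UB_{\rm M}$ and $Z_{\rm M}$ are the quantities compared in their Proposition 7. The proof in the next subsection does not use Proposition 1.

### 2.2. Upper Bound Quality

**Theorem 1.** *Under Assumption 1, let $\alpha(x)=\min_k\{y_k^0(x)+y_k(x)^\top\mu\}$. For every $x$,*
$$V_1(x)\le V_P(x),\qquad V_P(x)-\alpha(x)\le\sqrt P\,\big(V_1(x)-\alpha(x)\big).\tag{2}$$
*In particular, if $x^*$ is optimal for (DRO-M) and $\alpha(x^*)\ge0$, then*
$$0\le UB_{\rm M}-Z_{\rm M}\le(\sqrt P-1)\,Z_{\rm M}.$$

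*Proof.* Diagonal blocks of a PSD matrix are PSD, so $\mathcal D_1\subseteq\mathcal D_P$ and $V_1\le V_P$.

Now let $z$ have a distribution in $\mathcal D_P$. For every $v\in\mathbb R^m$, the Cauchy–Schwarz inequality and (1) give
$$\mathbb E\big(v^\top z/t\big)^2=\frac1P\,\mathbb E\Big(\sum_jv_j^\top z_j\Big)^2\le\sum_j\mathbb E\big(v_j^\top z_j\big)^2\le\gamma_2\|v\|_2^2.\tag{3}$$
Dividing by $t\ge1$ also preserves the mean constraint and, since $d\ge0$, the support constraint. So the distribution of $z/t$ lies in $\mathcal D_1$.

Write $\alpha=\alpha(x)$. Since $a_k-\alpha\ge0$ and $t\ge1$,
$$a_k-\alpha+c_k^\top z\ \le\ t\,\big(a_k-\alpha+c_k^\top z/t\big).\tag{4}$$
Maximizing over $k$ and taking expectations gives
$$\mathbb E\,g_x(z)-\alpha\le t\,\big(\mathbb E\,g_x(z/t)-\alpha\big)\le t\,\big(V_1(x)-\alpha\big),$$
which proves (2). If $\alpha(x^*)\ge0$, then $Z_{\rm M}\le UB_{\rm M}\le V_P(x^*)\le tV_1(x^*)=tZ_{\rm M}$. □

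The following variant of Example 1 of CCJP shows that the constant is sharp for every partition.

**Example 1.** Take $\mu=0$, $L=I$, $\gamma_2=1$, $\mathcal S=\mathbb R^m$, and $f(x,\xi)=|u^\top\xi|$, where every block $u_j$ is a unit vector. Then $\alpha=0$ and $V_1\le\|u\|_2=\sqrt P$. The uniform distribution on $\{u,-u\}$ lies in $\mathcal D_P$, so $V_P\ge P$. By (2), $V_1=\sqrt P$ and $V_P=P$.

**Remark 1.** A reader who wants only the inequality between the two SDP values can bypass Proposition 1. Padding the $P$ matrix constraints with zeros and adding them gives the unsplit constraint with $Q=\operatorname{diag}(Q_1,\dots,Q_P)$. This proves the lower inequality.

For the upper one, take an unsplit feasible point of cost $v$, with corner entries $\sigma_k=s-a_k-\lambda_k^\top d$ and diagonal blocks $Q_{jj}$. Each matrix $M(\sigma_k/t,h_{jk},tQ_{jj})$ is congruent to a principal submatrix of the unsplit constraint, hence PSD. The $P$ new corners sum to
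$$t\sigma_k\le\bar s-a_k-\lambda_k^\top d,\qquad\text{where }\bar s=ts-(t-1)\alpha.$$
Adding the slack to one corner gives a split feasible point of cost at most $tv-(t-1)\alpha$. For $\alpha=0$ this is the construction of CCJP, checked without their decomposition lemma.

## 3. Combined Ambiguity Set

Let $\mathbb P_0$ be the empirical distribution of samples $\hat\xi^1,\dots,\hat\xi^N$, and put $\delta_i=\mu-\hat\xi^i$. The combined set consists of the distributions that satisfy the second-moment constraint and lie within type-1 Wasserstein distance $R_0\ge0$ of $\mathbb P_0$, for the $\ell_1$ norm. The distance constraint says that $z$ can be coupled with an index $\iota$, uniform on $[N]$, so that
$$\mathbb E\|Lz+\delta_\iota\|_1\le R_0.\tag{5}$$

**Assumption 2.** *Assumption 1 holds with $\mathcal S=\mathbb R^m$.*

### 3.1. Upper Bound

Splitting again replaces the second-moment constraint by (1), which enlarges the ambiguity set. The associated program is
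$$\begin{aligned}\inf\quad&\rho R_0+\frac1N\sum_is_i+\gamma_2\sum_j\operatorname{tr}Q_j\\ \text{s.t.}\quad& M(s_{ijk},h_{ijk},Q_j)\succeq0,\quad h_{ik}=L^\top\zeta_{ik}-c_k,\\ &\sum_js_{ijk}=s_i-a_k+\zeta_{ik}^\top\delta_i,\quad\|\zeta_{ik}\|_\infty\le\rho,\qquad i\in[N],\ j\in[P],\ k\in[K],\\ &x\in\mathcal X.\end{aligned}\tag{SDP-C}$$
Its *tied* version adds the constraints $\zeta_{i1}=\dots=\zeta_{iK}$ for all $i$. The tied version is Problem (44) of CCJP. When unsplit, it is their Problem (38) after the substitution $Q\mapsto L^\top QL$.

**Proposition 2.** *Under Assumption 2, the optimal value of (SDP-C) equals that of the DRO problem with constraints (1) and (5). The optimal value of the tied version is an upper bound on it.*

*Proof.* See Appendix A. □

**Remark 2.** CCJP, following Corollary 1 of Gao and Kleywegt (2017), state that the tied version is exact. This can fail. Take $m=N=1$, $\mu=\hat\xi^1=0$, $\Sigma=\gamma_2=1$, $f=|\xi|$, and $R_0<1$. The worst-case expectation is $R_0$. The tied constraints force $4s_1Q_1\ge(1+|\zeta|)^2\ge1$, so the tied value is at least $1$. We therefore prove the gap bound for both versions.

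### 3.2. Upper Bound Quality

Fix either version of (SDP-C). Let $UB_{\rm C}$ be its optimal value and $Z_{\rm C}$ the corresponding unsplit value.

**Theorem 2.** *Under Assumption 2, suppose the unsplit program has an optimal solution with components $x^*,\rho^*,\zeta_{ik}^*$. Let $\beta=\min_{i,k}\{a_k-\delta_i^\top\zeta_{ik}^*\}$, with $a_k$ evaluated at $x^*$. Then*
$$0\le UB_{\rm C}-Z_{\rm C}\le(\sqrt P-1)\,(Z_{\rm C}-\rho^*R_0-\beta).$$
*In particular, if $\alpha(x^*)\ge0$ and $\delta_i^\top\zeta_{ik}^*\le0$ for all $i,k$, then $UB_{\rm C}-Z_{\rm C}\le(\sqrt P-1)Z_{\rm C}$.*

For the tied version, the last statement is Proposition 10 of CCJP.

*Proof.* Fix feasible values of $x,\rho,\zeta_{ik}$ and put
$$g_i(z)=\max_k\big\{a_k-\delta_i^\top\zeta_{ik}+(c_k-L^\top\zeta_{ik})^\top z\big\}.\tag{6}$$
By Lemma 1 of Appendix A, with none of its optional constraints selected, minimizing over the remaining variables gives $\rho R_0+H_P$. Here $H_P$ is the supremum of $\mathbb E\,g_\iota(z)$ over pairs $(\iota,z)$ with $\iota$ uniform and $z$ satisfying (1). Since $H_1\le H_P$ for all the fixed values, $Z_{\rm C}\le UB_{\rm C}$.

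Now fix these variables at $x^*,\rho^*,\zeta_{ik}^*$, so that $Z_{\rm C}=\rho^*R_0+H_1$. If $(\iota,z)$ is admissible for $H_P$, then $(\iota,z/t)$ is admissible for $H_1$ by (3). Every intercept in (6) is at least $\beta$, so (4) gives $g_i(z)-\beta\le t\,(g_i(z/t)-\beta)$. Hence $H_P-\beta\le t(H_1-\beta)$, and
$$UB_{\rm C}-Z_{\rm C}\le H_P-H_1\le(t-1)(H_1-\beta).$$
The sign conditions give $\beta\ge0$, and $\rho^*R_0\ge0$ always holds. □

**Remark 3.** If $\frac1N\sum_i\|\delta_i\|_1\le R_0$, then convexity of the norm shows that $(\iota,z/t)$ satisfies (5) whenever $(\iota,z)$ does. Under this condition on the data, Theorem 1 and its proof apply verbatim to the DRO problem with the combined set, with no hypothesis on multipliers.

## 4. PCA based Approximations

Write $z=(z',z'')$ with $z'\in\mathbb R^{m_1}$, and split other vectors in the same way. The PCA outer approximations, Problems (8) and (41) of CCJP, come from the unsplit programs by deleting the last $m-m_1$ rows and columns of every matrix constraint. The corresponding entries of $q$ and $Q$ are deleted as well. Call their optimal values $Z_{\rm M}(m_1)$ and $Z_{\rm C}(m_1)$.

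**Proposition 3.** *Under Assumption 1 (resp. Assumption 2), suppose the truncated program has an optimal solution. At that solution put $e_k=(c_k-C^\top\lambda_k)''$ (resp. $e_{ik}=(c_k-L^\top\zeta_{ik})''$). Then, respectively,*
$$0\le Z_{\rm M}-Z_{\rm M}(m_1)\le\sqrt{\gamma_2}\,\Big(\sum_k\|e_k\|_2^2\Big)^{1/2},$$
$$0\le Z_{\rm C}-Z_{\rm C}(m_1)\le\sqrt{\frac{\gamma_2}N}\,\sum_i\Big(\sum_k\|e_{ik}\|_2^2\Big)^{1/2}.$$

Since $(\sum_k\|e_k\|_2^2)^{1/2}\le\sum_k\|e_k\|_2$, these inequalities imply Propositions 3 and 9 of CCJP.

*Proof.* Truncation preserves feasibility and does not increase cost, which gives the lower bounds.

In the moment case, the truncated constraints imply, whenever $Cz\le d$,
$$g_x(z)\le s+q^\top z'+z'^\top Qz'+r(z),\qquad r(z)=\Big(\sum_k(e_k^\top z'')^2\Big)^{1/2}.$$
Take expectations under $\mathcal D_1$. The first three terms contribute at most $Z_{\rm M}(m_1)$, and $(\mathbb Er)^2\le\mathbb Er^2\le\gamma_2\sum_k\|e_k\|_2^2$. Now use $Z_{\rm M}\le V_1(x)$.

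In the combined case, the functions (6) satisfy $g_i(z)\le s_i+z'^\top Qz'+r_i(z)$, where $r_i$ is formed from the $e_{ik}$ in the same way. By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\{\iota=i\}}r_i]\le(\mathbb Er_i^2/N)^{1/2}$. Sum over $i$ and use $Z_{\rm C}\le\rho R_0+H_1$. □

**Remark 4.** The remaining gap bound of CCJP, their Proposition 6, concerns the inner approximation that constrains only $\mathbb E[z'z'^\top]$. We do not reprove it, because it fails as stated. Take $m_1=1$, $\mu=0$, $\Sigma=\operatorname{diag}(2,1)$, $\gamma_2=1$, $\mathcal S=[-4,4]^2$, $\mathcal X=[0,1]$, and $f=1-x+x|\xi_2|/2$. The true worst-case cost is $1-x/2$ and the approximate one is $1+x$, so the gap is $1/2$. The approximation is minimized at $x=0$, where all slopes $y_k(0)$ vanish and the stated bound is $0$.

## 5. Conclusions

The $\sqrt P$ guarantee for vector splitting rests on two facts. Dividing by $\sqrt P$ restores the full second-moment constraint, and it reduces a maximum of affine functions with nonnegative intercepts by at most the same factor. These facts prove the moment-based bound directly. They prove the combined bound once the transport multipliers are absorbed into the cost.

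## Appendix A: Supplement to Sections 2 and 3

We use one outside result, the Lagrange multiplier theorem (Luenberger 1969, Section 8.3, Theorem 1), in the following finite-dimensional form. Let $\varphi$ be a real convex function on a convex set $\Omega$, and let $M_1,\dots,M_r$ be affine maps into symmetric matrices. Suppose that
$$v=\inf\{\varphi(u):u\in\Omega,\ M_l(u)\succeq0\text{ for all }l\}$$
is finite and that some $u\in\Omega$ makes every $M_l(u)$ positive definite. Then there are $Y_l\succeq0$ with $v=\inf_{u\in\Omega}\{\varphi(u)-\sum_lY_l\bullet M_l(u)\}$.

**Lemma 1.** *Let $g_i(z)=\max_k\{a_{ik}+c_{ik}^\top z\}$ for $i\in[N]$. Consider random pairs $(\iota,z)$, with $\iota$ uniform on $[N]$, that satisfy (1) and any selection of the constraints*
$$\text{(a) } Cz\le d\ \text{ a.s.},\qquad\text{(b) }\|\mathbb Ez\|_2\le\sqrt{\gamma_1},\qquad\text{(c) }\mathbb E\|Lz+\delta_\iota\|_1\le R_0.$$
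*The supremum of $\mathbb E\,g_\iota(z)$ over these pairs, taken to be $-\infty$ if there are none, equals the optimal value $v$ of*
$$\begin{aligned}\inf\quad&\frac1N\sum_is_i+\gamma_2\sum_j\operatorname{tr}Q_j+\sqrt{\gamma_1}\,\|q\|_2+\rho R_0\\ \text{s.t.}\quad&M(s_{ijk},h_{ijk},Q_j)\succeq0,\quad h_{ik}=q+C^\top\lambda_{ik}+L^\top\zeta_{ik}-c_{ik},\\ &\sum_js_{ijk}=s_i-a_{ik}-\lambda_{ik}^\top d+\zeta_{ik}^\top\delta_i,\quad\lambda_{ik}\ge0,\quad\|\zeta_{ik}\|_\infty\le\rho.\end{aligned}$$
*The variables $\lambda_{ik}$, $q$, and $(\rho,\zeta_{ik})$ are fixed at zero when (a), (b), and (c), respectively, are not selected.*

*Proof.* Take a feasible point. Adding over $j$ the inequalities $s_{ijk}+h_{ijk}^\top z_j+z_j^\top Q_jz_j\ge0$ gives
$$a_{ik}+c_{ik}^\top z\le s_i+q^\top z+\sum_jz_j^\top Q_jz_j+\lambda_{ik}^\top(Cz-d)+\zeta_{ik}^\top(Lz+\delta_i).$$
For an admissible pair, the last two terms are at most $0$ and $\rho\|Lz+\delta_i\|_1$, respectively. Maximize over $k$, put $i=\iota$, and take expectations, using $Q_j\succeq0$. This shows that the supremum is at most $v$, and it settles the case $v=-\infty$.

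For the converse, choose $Q_j=I$, set $q,\lambda_{ik},\rho,\zeta_{ik}$ to zero, and take $s_{ijk}=(s_i-a_{ik})/P$ with $s_i$ large. All matrix constraints are then positive definite. We may thus assume $v$ finite and apply the multiplier theorem, with $\Omega$ defined by the remaining constraints. Write the multipliers as
$$Y_{ijk}=\begin{bmatrix}p_{ijk}&w_{ijk}^\top\\ w_{ijk}&W_{ijk}\end{bmatrix}\succeq0.$$
Within $\Omega$ only the sum over $j$ of the $s_{ijk}$ is constrained. Finiteness of the infimum therefore forces $p_{ijk}=p_{ik}$, independent of $j$. Let $w_{ik}$ be the vector with blocks $w_{ijk}$. The Lagrangian is
$$\begin{aligned}&\sum_{i,k}(p_{ik}a_{ik}+c_{ik}^\top w_{ik})+\sum_is_i\Big(\frac1N-\sum_kp_{ik}\Big)+\sum_jQ_j\bullet\Big(\gamma_2I-\sum_{i,k}W_{ijk}\Big)\\ &+\sum_{i,k}\lambda_{ik}^\top(p_{ik}d-Cw_{ik})+\Big(\sqrt{\gamma_1}\|q\|_2-q^\top\sum_{i,k}w_{ik}\Big)+\Big(\rho R_0-\sum_{i,k}\zeta_{ik}^\top(Lw_{ik}+p_{ik}\delta_i)\Big).\end{aligned}$$
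Each term after the first is positively homogeneous in its own group of variables, so its infimum must be $0$. Hence
$$v=\sum_{i,k}(p_{ik}a_{ik}+c_{ik}^\top w_{ik}),\qquad\sum_kp_{ik}=\frac1N,\qquad\sum_{i,k}W_{ijk}=\gamma_2I.$$
When (a), (b), and (c) are selected, we also have, respectively,
$$Cw_{ik}\le p_{ik}d,\qquad\Big\|\sum_{i,k}w_{ik}\Big\|_2\le\sqrt{\gamma_1},\qquad\sum_{i,k}\|Lw_{ik}+p_{ik}\delta_i\|_1\le R_0.$$
Since $Y_{ijk}\succeq0$, we have $w_{ik}=0$ if $p_{ik}=0$, and $w_{ijk}w_{ijk}^\top/p_{ik}\preceq W_{ijk}$ otherwise. For each $p_{ik}>0$, let $(\iota,z)$ equal $(i,w_{ik}/p_{ik})$ with probability $p_{ik}$. The displayed relations say that this pair is admissible and that $\mathbb E\,g_\iota(z)\ge v$. □

*Proof of Propositions 1 and 2.* Fix $x$ and take $a_{ik}=a_k$ and $c_{ik}=c_k$. Proposition 1 is Lemma 1 with $N=1$ and constraints (a) and (b). For Proposition 2, select constraint (c) and then minimize over $x$. Tying the $\zeta_{ik}$ restricts the feasible set, so it cannot lower the optimal value. □
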